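# Exact Rank Recovery by Jacobian Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The nuclear norm of a function's Jacobian has been proposed as a convex regularizer that adapts a model to low-dimensional data. For matrices, a large theory explains when the nuclear norm finds the correct rank. We prove a counterpart for non-linear functions. Suppose the data are obtained by adding small, bounded, smoothly distributed noise to an arbitrary closed $d$-dimensional manifold. Then the minimizer of the reconstruction error plus the Jacobian nuclear norm has a Jacobian of rank *exactly* $d$ at every point, and its image is a nearby manifold diffeomorphic to the true one. The objective is convex and does not involve $d$. The result holds for every regularization weight between an explicit multiple of the squared noise level and a constant, and the lower threshold is sharp. We extend it to regression, and to finite samples with Gaussian noise after smoothing and trimming. We also prove the population form of a conjecture of Scarvelis and Solomon: trained on Gaussian-corrupted data alone, their objective returns the Bayes-optimal denoiser for every clean data distribution.

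## 1 Introduction

High-dimensional data often lie near a manifold of much smaller dimension, and a model of such data should ignore the directions that lead off the manifold. Scarvelis and Solomon (2024) proposed to obtain this behavior by penalizing the nuclear norm of the model's Jacobian, and they gave an inexpensive surrogate for this penalty. With the squared loss and a target function $\tau$, the problem is to minimize

$$
\mathcal E_\eta(f)=\mathbb E\Big[\tfrac12|f(y)-\tau(y)|^2+\eta\,\|Jf[y]\|_*\Big]. \tag{1}
$$

The choice $\tau(y)=y$ gives an autoencoder with no bottleneck.

Does the solution of (1) actually have low rank? The nuclear norm is trusted in matrix problems because it often returns exactly the right rank. That theory does not transfer to (1), because the Jacobians at different points must be the derivatives of a single function. A function of constant rank $d$ has to collapse a full-dimensional region onto a curved $d$-dimensional set, and both this set and the fibers of the collapse are unknown. One might expect curvature to leave small non-zero singular values behind. It does so for the Bayes-optimal Gaussian denoiser, whose Jacobian has full rank unless the clean data lie in a hyperplane.

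This work shows that the relaxation is nevertheless exact. Let the data lie near a closed $d$-dimensional manifold, with bounded noise of size $\sigma$. We identify a constant $c_*$, determined by the noise distribution, with the following property. For any $c>c_*$ and all $\eta\in[c\sigma^2,\eta_0]$, the optimal autoencoder has rank exactly $d$ and maps the data onto a manifold within $O(\eta)$ of the true one. Here $\eta_0$ does not depend on $\sigma$. For $c<c_*$ and $\eta\le c\sigma^2$, a fixed fraction of the noise survives.

We then give applications to denoising and representation learning. **A convex problem that is never told the dimension of the data returns an exact non-linear dimension reduction.**

## 2 Related work

**Exact recovery by convex regularization.** Candès and Recht (2009) proved that nuclear norm minimization completes low-rank matrices exactly. Closer to our setting, Bach (2008) showed that nuclear norm regularization selects the correct rank from noisy data, an instance of the stability of active manifolds studied by Lewis (2002). These results are finite-dimensional. In function spaces, De Castro et al. (2024) show that total variation regularization recovers piecewise constant structure, which is the case of rank zero. We know of no earlier result on exact recovery of an intermediate Jacobian rank for general curved data.

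**Jacobian regularization.** The Jacobian nuclear norm appears in imaging as a vectorial total variation (Lefkimmiatis et al., 2015). The closest work to ours is that of Scarvelis and Solomon (2024), who solve the autoencoding problem (1) over *linear* maps and recover singular value shrinkage. Alain and Bengio (2014) show that a squared Frobenius penalty learns the score as its weight tends to zero. Jacot (2023) relates weight decay at large depth to notions of rank for functions. Walker et al. (2026) use the nuclear norm to encourage rank-one Jacobians at training points. None of these works determines the rank of the minimizer of (1) on curved data.

**Manifold estimation and denoising.** Principal curves (Hastie and Stuetzle, 1989) and regularized principal manifolds (Smola et al., 2001) fix the dimension in advance and lead to non-convex problems. Genovese et al. (2012) study minimax manifold estimation under noise that is uniform on normal discs, which is a special case of our model. Fefferman et al. (2019) construct a manifold within $O(\sigma^2)$ of the truth under Gaussian noise. We reach the same order of accuracy and do not improve on these rates. Our contribution is that the manifold emerges from an unconstrained convex objective. Our denoising result rests on the identity behind unbiased risk estimation (Stein, 1981) and score matching (Hyvärinen, 2005); see Tachella and Davies (2026) for its use in self-supervised learning.

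## 3 Method

In this section, we describe the data model and state the recovery theorem. The method is to construct a function of rank $d$ together with a dual certificate that proves it optimal among all functions.

### 3.1 Preliminaries

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, so that $\|A\|=s_1(A)$ and $\|A\|_*=\sum_js_j(A)$.

**Data.** Let $M\subset\mathbb R^D$ be a smooth compact manifold without boundary, of dimension $d\ge1$ and codimension $k=D-d\ge1$. Let $P=P_x$ be the orthogonal projection onto $T_xM$, and let $P^\perp=I-P$. The unit normal disc bundle is

$$N=\{(x,z):x\in M,\ z\perp T_xM,\ |z|\le1\}.$$

A *noise model* consists of a positive probability density $\rho$ on $N$ and a map $\zeta$ on $N$ such that each $\zeta(x,\cdot)$ embeds the unit normal disc into the normal space at $x$. Both are smooth up to the boundary. We draw $(x,z)\sim\rho$ and observe

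$$y=x+\sigma\xi,\qquad \xi=\zeta(x,z).$$

The shape and distribution of the noise may thus vary along $M$. We assume that the model is *centered*, meaning $\mathbb E[\xi\mid x]=0$. For small $\sigma$, the support $\Omega$ of $y$ is a full-dimensional tube around $M$.

**The threshold.** Define

$$
c_*=\sup_{x\in M}\ \sup_\psi\ \frac{\mathbb E[\,\xi\cdot\psi(\xi)\mid x\,]}{\mathbb E[\,\|J\psi[\xi]\|_*\mid x\,]}, \tag{2}
$$

where $\psi$ ranges over smooth non-constant maps from the support of $\xi$ given $x$ to the normal space. This is a dual norm of the kind that Meyer (2001) uses for total variation, and it is finite by the Poincaré inequality. Restricting to linear $\psi$ gives the largest eigenvalue of the noise covariance, which is the threshold in singular value shrinkage.

**Solutions and certificates.** We minimize (1) over locally Lipschitz functions. The objective is strongly convex in $L^2$, so all minimizing sequences have the same $L^2$ limit $f_\eta$, which we call the *solution*. A *certificate* for $f_*\in C^1(\Omega)$ is a continuous matrix field $Z$ such that

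$$
\|Z\|\le1,\qquad \langle Z,Jf_*\rangle=\|Jf_*\|_*,\qquad 
\mathbb E\big[(f_*-\tau)\cdot\varphi+\eta\langle Z,J\varphi\rangle\big]=0 \tag{3}
$$

for all smooth $\varphi$ on $\Omega$. If $Z$ is a certificate, then every Lipschitz $f$ satisfies

$$
\mathcal E_\eta(f)-\mathcal E_\eta(f_*)=\tfrac12\mathbb E|f-f_*|^2+\eta\,\mathbb E\big[\|Jf\|_*-\langle Z,Jf\rangle\big]. \tag{4}
$$

Both terms are non-negative, so $f_\eta=f_*$. We verify this standard identity in Appendix A.1.

### 3.2 Our key result

A *normal graph* is a set $M_v=\{x+v(x):x\in M\}$ with $v(x)\perp T_xM$. When $v$ is small, $M_v$ is diffeomorphic to $M$.

**Theorem 3.1.** *Let $\tau(y)=y$, and fix $M$ and a centered noise model.*

*(a) For every $c>c_*$ and every integer $r\ge3$, there are $\eta_0,C>0$ such that the following hold whenever $0<c\sigma^2\le\eta\le\eta_0$.*

1. *The solution $f_\eta$ is $C^r$. At every $y=x+\sigma\xi\in\Omega$,*
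$$\operatorname{rank}Jf_\eta[y]=d\qquad\text{and}\qquad\|Jf_\eta[y]-P_x\|\le C\eta^{2/5}.$$
2. *The image $f_\eta(\Omega)$ is a $C^r$ normal graph $M_v$ with $\sup|v|\le C\eta$ and $\|v\|_{C^1}\le C\sqrt\eta$. The preimage of each of its points is a $k$-dimensional disc.*
3. *Every Lipschitz $f$ satisfies*
$$
\mathcal E_\eta(f)-\mathcal E_\eta(f_\eta)\ \ge\ \tfrac12\mathbb E|f-f_\eta|^2+\frac\eta C\,\mathbb E\sum_{j>d}s_j(Jf). \tag{5}
$$

*These conclusions are robust. There is an integer $K_0=K_0(D,r)$ such that, for any $C_1$, the constants can be chosen to cover all noise models, centered or not, within distance $C_1\sqrt\eta$ of the given one in $C^{K_0}$.*

*(b) For every $c<c_*$ there is $a>0$ such that, for all small $\sigma$, all $0<\eta\le c\sigma^2$ and all normal fields with $\|v\|_{C^1}\le a$,*
$$\mathbb E\,\operatorname{dist}(f_\eta(y),M_v)^2\ge a^2\sigma^2 .$$

Part (a) requires no symmetry of $M$ and places no restriction on its topology. The window of admissible weights widens as $\sigma\to0$, so an upper bound on the noise level suffices to choose $\eta$ when that bound is small. Inequality (5) applies to imperfectly trained models: the total size of their spurious singular values is bounded linearly by their excess loss.

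We prove the theorem in Appendices A.2–A.4.

**Proof sketch.** Part (b) follows by testing the optimality of $f_\eta$ against a near-maximizer in (2). Part (a) has four steps.

1. We look for $f=\gamma\circ h$, where $h:\Omega\to M$ and $\gamma:M\to\mathbb R^D$ are both unknown. Such a function has rank at most $d$. A certificate for it has one free block, of size $k\times k$, whose norm must not exceed one.
2. In the limit $\eta\to0$, a rescaled form of (3) decouples over the normal discs. The condition $c>c_*$ lets us solve the limiting equation with a free block of norm strictly below one.
3. The ordinary implicit function theorem does not apply, because the nuclear norm is linear along symmetric tangential stretches and the linearized equation is therefore not elliptic. However, the slack in the free block makes the linearization a sum of squares. It is elliptic along the discs, and every derivative along $M$ carries a factor $\sqrt\eta$. This yields estimates that lose derivatives but are uniform in $\sigma$ and $\eta$.
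4. A Nash–Moser iteration compensates for the lost derivatives and produces an exact solution of (3).

The analytic tools are classical. We use elliptic regularization and commutator estimates as in Kohn and Nirenberg (1965), the iteration of Moser (1966) with an approximate inverse as in Zehnder (1975), and a change of unknown in the spirit of Alinhac (1989).

### 3.3 Regression targets

The same mechanism makes a supervised model exactly insensitive to the noise.

**Theorem 3.2.** *Fix $M$, a centered noise model and an integer $r\ge3$. Let $\tau:\mathbb R^D\to\mathbb R^m$ be smooth, and suppose its restriction to $M$ is an immersion. There are $c,\eta_0,C>0$ such that, whenever $0<c\sigma^2\le\eta\le\eta_0$,*

$$f_\eta=\gamma\circ h .$$

*Here $h:\Omega\to M$ is a $C^r$ fibration by $k$-dimensional discs with $|h(y)-x|\le\sigma$, and $\gamma:M\to\mathbb R^m$ is a $C^r$ immersion with $\|\gamma-\tau|_M\|_{C^r}\le\sqrt\eta$. In particular, $Jf_\eta$ has rank exactly $d$ everywhere. Inequality (5) also holds.*

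The target may have full rank and depend strongly on the normal directions. The solution is still constant on a family of discs that cross the manifold.

## 4 Validation

In this section, we compute the threshold in a basic case and compare Theorem 3.1 with a closed-form solution.

**Uniform noise.** If $\xi$ is uniform on the unit normal disc, then

$$c_*=\frac1{k+1}.$$

For the upper bound, the field $T(z)=(I-zz^\top)/(k+1)$ has divergence $-z$ and satisfies $Tz=0$ on the boundary. Hence $\mathbb E[\xi\cdot\psi]=\mathbb E\langle T,J\psi\rangle\le\mathbb E\|J\psi\|_*/(k+1)$. For the lower bound, take $\psi(z)=z/\sqrt{|z|^2+t^2}$, the gradient of a convex function. As $t\to0$, we have $\mathbb E\|J\psi\|_*=\mathbb E\operatorname{div}\psi\to k$ and $\mathbb E[\xi\cdot\psi]\to k/(k+1)$.

The noise variance is $1/(k+2)$, so the non-linear threshold is strictly larger than the linear one.

**The sphere.** Let $y=sx$, with $x$ uniform on the unit sphere of $\mathbb R^{d+1}$ and $s$ independent and uniform on $[1-\sigma,1+\sigma]$. Put $a=1-\eta d\,\mathbb E[1/s]$ and

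$$
f_*(y)=ax,\qquad Z=P_x+\lambda(s)xx^\top,\qquad \lambda(s)=\frac1\eta\int_{1-\sigma}^s\Big(a-t+\frac{\eta d}t\Big)dt .
$$

Then $\lambda(1\pm\sigma)=0$. The divergence theorem on spheres gives $\mathbb E\langle Z,J\varphi\rangle=\mathbb E[(d/s-\lambda')\,x\cdot\varphi]$, so the last condition in (3) holds. Since $\lambda''=-1/\eta-d/s^2$,

$$0\le\lambda\le\frac{\sigma^2}2\Big(\frac1\eta+\frac d{(1-\sigma)^2}\Big).$$

Thus $f_*$ is the solution once $\eta\ge(\frac12+o(1))\sigma^2$, as long as $a\ge0$. This agrees with $c_*=\frac12$ for $k=1$. The image is a sphere of radius $a$, so the $O(\eta)$ distance in Theorem 3.1 is attained. It collapses to a point when $a=0$, so an upper limit on $\eta$ is necessary.

## 5 Applications

**Unsupervised denoising.** Scarvelis and Solomon (2024) conjectured that solving (1) on noisy data, with $\eta$ equal to the noise variance, yields an effective denoiser for data on a manifold. At the population level, it yields the best possible denoiser, and no manifold is needed.

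**Theorem 5.1.** *Let $x$ have any distribution on $\mathbb R^D$, and let $y=x+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$ independent of $x$. Let $\tau(y)=y$ and $0<\eta\le\sigma^2$. The unique minimizer of (1) is*

$$f_\eta(y)=\Big(1-\frac\eta{\sigma^2}\Big)y+\frac\eta{\sigma^2}\,\mathbb E[x\mid y].$$

*For $\eta=\sigma^2$, every locally Lipschitz $f$ satisfies*

$$\mathbb E|f(y)-x|^2-\mathbb E\big|\mathbb E[x\mid y]-x\big|^2\le2\big(\mathcal E_\eta(f)-\mathcal E_\eta(f_\eta)\big).$$

The proof in Appendix A.5 is short. The nuclear norm dominates the trace in Stein's risk estimate, and the two agree at the posterior mean. The Jacobian of the posterior mean is $\operatorname{Cov}(x\mid y)/\sigma^2$, whose rank is the dimension of the affine hull of the clean data.

**Representation learning.** Theorem 3.1 yields an autoencoder whose latent dimension is chosen by the objective. If the data lie near several disjoint manifolds, the problem splits over the tubes, and a single weight $\eta$ recovers the dimension of each one.

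Two adjustments are needed for samples with Gaussian noise. The samples must be smoothed, since a finite set can be interpolated by a function that is constant near each of its points. The tails must also be trimmed: $\mathbb R^D$ is contractible, so it has no continuous map onto $M_v$ that is close to the identity on $M$. These two adjustments suffice.

**Corollary 5.2.** *Let $x$ have a smooth positive density $q$ on $M$, and let $y=x+\sigma\xi$ with independent $\xi\sim\mathcal N(0,I)$. Fix $0<t<\min q/\max q$. There are $a=a(D)>0$ and $C,\eta_0>0$ with the following property.*

*Let $\sigma^2\le\eta\le\eta_0$. From $n\ge\sigma^{-C}$ independent samples of $y$, form the Gaussian kernel density estimate $\hat p$ with bandwidth $n^{-a}$. Solve (1) with $\tau(y)=y$ and with $y$ drawn from $\hat p$ conditioned on $\{\hat p\ge t\max\hat p\}$. With probability at least $1-\sigma$, conclusions 1–3 of Theorem 3.1(a) hold with $r=3$.*

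The procedure uses neither $M$ nor $d$. With $\eta=\sigma^2$, it returns a $d$-dimensional manifold diffeomorphic to $M$ at Hausdorff distance $O(\sigma^2)$. We prove this in Appendix A.6.

## 6 Conclusion

The case for the Jacobian nuclear norm has rested on an analogy with matrix problems. We have shown that the central property in that analogy, exact recovery of the rank, holds for non-linear functions on curved data. It sets in at a sharp threshold and persists over a wide range of weights.

Our results concern minimizers and near-minimizers, and they do not show that gradient descent finds them. The constant $\eta_0$ depends on the manifold and the ambient dimension, and the sample exponent in Corollary 5.2 is large. Manifolds with boundary, and exact rank under untrimmed Gaussian noise with $\eta>\sigma^2$, remain open.

## References

- S. Agmon, A. Douglis, and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.*, 1964.
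- G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.
- S. Alinhac. Existence d'ondes de raréfaction pour des systèmes quasi-linéaires hyperboliques multidimensionnels. *Comm. PDE*, 1989.
- F. Bach. Consistency of trace norm minimization. *JMLR*, 2008.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- Y. De Castro, V. Duval, and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. *Inverse Problems*, 2024.
- B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
- C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084, 2019.
- C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Minimax manifold estimation. *JMLR*, 2012.
- R. Hamilton. The inverse function theorem of Nash and Moser. *Bull. AMS*, 1982.
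- T. Hastie and W. Stuetzle. Principal curves. *JASA*, 1989.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.
- J. Kohn and L. Nirenberg. Non-coercive boundary value problems. *Comm. Pure Appl. Math.*, 1965.
- M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*, 2015.
- S. Lefkimmiatis, A. Roussos, P. Maragos, and M. Unser. Structure tensor total variation. *SIAM J. Imaging Sci.*, 2015.
- A. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 2002.
- Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. AMS, 2001.
- J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa*, 1966.
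- C. Scarvelis and J. Solomon. Nuclear norm regularization for deep learning. *NeurIPS*, 2024.
- A. Smola, S. Mika, B. Schölkopf, and R. Williamson. Regularized principal manifolds. *JMLR*, 2001.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
- T. Walker, T. M. Roddenberry, A. I. Humayun, R. Balestriero, and R. Baraniuk. The geometric structure of models learning sparse data. arXiv:2605.08464, 2026.
- E. Zehnder. Generalized implicit function theorems with applications to some small divisor problems I. *Comm. Pure Appl. Math.*, 1975.

## A Proofs

A *fiber* is a disc of $N$ with $x$ fixed. A *chart* consists of local coordinates on $M$, again denoted $x$, and orthonormal tangent and normal frames. In a chart, $z$ ranges over the unit ball $\mathbb B\subset\mathbb R^k$. We write $\mathrm{bd}$ for boundaries and $|\cdot|_a$ for the $C^a$ norm.

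We use three standard facts. The first two hold for sections of vector bundles over compact manifolds, with or without boundary (Hamilton, 1982). The third is elliptic regularity (Agmon et al., 1964).

- **Interpolation and composition.** For $a\le b\le c$ with $b=(1-t)a+tc$, we have $|u|_b\lesssim|u|_a^{1-t}|u|_c^t$. If $\Psi$ is smooth and $u$ takes values in a fixed compact subset of its domain, then $|\Psi(\cdot,u)|_a\lesssim1+|u|_a$.
- **Smoothing.** There are linear smoothing operators $\mathcal S_\lambda$, $\lambda\ge1$, with $|\mathcal S_\lambda u|_b\lesssim\lambda^{b-a}|u|_a$ and $|u-\mathcal S_\lambda u|_a\lesssim\lambda^{a-b}|u|_b$ for $a\le b$.
- **Neumann estimates.** Let $a_0$ be a smooth, positive definite coefficient matrix on $\mathbb B$. Suppose that $\int a_0\partial_z\alpha\cdot\partial_z\varphi=\int(f_0\cdot\varphi+f_1\cdot\partial_z\varphi)+\int_{\mathrm{bd}\,\mathbb B}B\cdot\varphi$ for all smooth $\varphi$. Then, for $b\ge2$,
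$$\|\alpha\|_{H^b}\lesssim\|\alpha\|_{L^2}+\|f_0\|_{H^{b-2}}+\|f_1\|_{H^{b-1}}+|B|_b. \tag{6}$$
For the Neumann Laplacian on $\mathbb B$, we also use the usual $W^{2,p}$ and Schauder estimates.

### A.1 Proof of Equation (4)

By approximation, the last condition in (3) holds for Lipschitz $\varphi$. Expanding the square gives

$$\mathcal E_\eta(f)-\mathcal E_\eta(f_*)=\tfrac12\mathbb E|f-f_*|^2+\mathbb E[(f_*-\tau)\cdot(f-f_*)]+\eta\,\mathbb E\big[\|Jf\|_*-\|Jf_*\|_*\big].$$

By (3), the middle term equals $\eta\,\mathbb E[\|Jf_*\|_*-\langle Z,Jf\rangle]$. $\blacksquare$

### A.2 The limiting certificate

The field in the next lemma is a Stein kernel for the noise (Ledoux et al., 2015).

**Lemma A.1.** *If $c>c_*$, there is a smooth $T:N\to\mathbb R^{D\times D}$ with $T=P^\perp TP^\perp$ and $\sup\|T\|<c$ such that, for all $x$ and all smooth $\psi$,*

$$\mathbb E[\xi\cdot\psi(\xi)\mid x]=\mathbb E[\langle T,J\psi[\xi]\rangle\mid x]. \tag{7}$$

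*Proof.* In a chart, put $S=\rho\,T(\partial_z\zeta)^{-\top}$. Then (7) says that $\operatorname{div}_zS=-\rho\zeta$ in $\mathbb B$ and $Sz=0$ on $\mathrm{bd}\,\mathbb B$.

Fix $x_0$. Since the noise is centered, $J\psi\mapsto\mathbb E[\xi\cdot\psi\mid x_0]$ is a well-defined functional on a subspace of matrix-valued $L^1$, equipped with the nuclear norm. Its norm is at most $c_*$. The Hahn–Banach theorem gives a measurable $T$ with $\|T\|\le c_*$ that satisfies (7) at $x_0$. Extended by zero, the corresponding $S$ has divergence $-\rho\zeta\mathbf 1_{\mathbb B}$ on $\mathbb R^k$.

Replace $S(z)$ by $t^{-1}S(tz)$, with $t$ slightly above one, and mollify. This gives a smooth $S'$ supported in the open ball. The associated $T$ has norm at most $c_*+o(1)$, and the error $\operatorname{div}_zS'+\rho\zeta$ is $o(1)$ in $L^{k+1}(\mathbb B)$. Both statements persist for $x$ near $x_0$, with the same $S'$.

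The error has integral zero, so it is the Laplacian of a mean-zero function with zero Neumann data. This function is smooth in $(x,z)$, and its $z$-gradient is uniformly $o(1)$ by the $W^{2,k+1}$ estimate. Subtracting that gradient from $S'$ solves (7) near $x_0$ with $\|T\|<c$. Both conditions are convex in $T$, so a partition of unity on $M$ completes the proof. $\blacksquare$

### A.3 Proof of Theorems 3.1(a) and 3.2

Put

$$\varepsilon=\sqrt\eta,\qquad\kappa=\sigma/\varepsilon,\qquad\ell=D+4,\qquad K=16(\ell+r),\qquad K_0=K+4 .$$

For Theorem 3.1(a), let $m=D$ and $\kappa_0=c^{-1/2}$, and take $T$ from Lemma A.1. For Theorem 3.2, let $\kappa_0=1$ and $T=0$. In both cases we consider $0<\kappa\le\kappa_0$, and $\kappa_0^2\sup\|T\|<1$.

We allow $(\zeta,\rho)$ to be any noise model within $C_1\varepsilon$ of the given one in $C^{K_0}$. The estimates below use at most $K_0$ derivatives of $(\zeta,\rho)$. Their implicit constants are therefore independent of this perturbation, and they are also independent of $\varepsilon$ and $\kappa$.

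#### A.3.1 The equation

**Calculus on $N$.** The normal connection splits the tangent space of $N$ at $(x,z)$ into a horizontal part, identified with $T_xM$, and a vertical part, identified with the normal space. Every tangent space is thus identified with $\mathbb R^D$, and the differential of $u:N\to\mathbb R^m$ is an $m\times D$ matrix $\partial u$. The derivative along fibers is $\partial u\,P^\perp$, and $\partial x=P$. Horizontal vectors are tangent to $\mathrm{bd}\,N$. We integrate against $dx\,dz$.

**The unknowns.** Let $X=(V,w,W)$, where

$$V(x,z)\in T_xM,\qquad w:M\to\mathbb R^m,\qquad W:N\to\mathbb R^{m\times D}.$$

These describe the level sets of $f$, the image of $f$, and the free block of the certificate. We always take $\varepsilon$ small and $X$ in a small $C^3$ neighborhood of

$$X_0=(0,0,\kappa^2T).$$

Define $\Phi:N\to N$ by moving $x$ to $\exp_x(\sigma V(x,z))$ and transporting $z$ in parallel along the geodesic. This map preserves $|z|$ and is $C^1$-close to the identity, so it is a diffeomorphism. Let $Y:N\to\Omega$ be $\Phi$ followed by $(x,z)\mapsto x+\sigma\zeta(x,z)$. Then $Y$ is a diffeomorphism, and it pushes the density $\varrho=(\rho\circ\Phi)|\det\partial\Phi|$ forward to the data distribution. Define $f$ on $\Omega$ by

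$$f(Y(x,z))=\gamma(x):=\tau(x)+\varepsilon w(x).$$

Write $Y=x+\sigma\Xi$ and $\tau(Y)=\tau(x)+\sigma\Theta$. By Taylor's theorem, $\Xi$ and $\Theta$ are smooth functions of $(\sigma,x,z,V(x,z))$, including at $\sigma=0$. There, $\Xi=V+\zeta$ and $\Theta=J\tau[x]\,\Xi$. Set

$$\Lambda=\sigma P+P^\perp,\qquad G=P+\partial\Xi\,\Lambda,\qquad\Gamma=\partial\gamma .$$

Then $\partial Y\,\Lambda=\sigma G$ and $\Gamma\Lambda=\sigma\Gamma$. At $\sigma=0$ and $V=0$, the matrix $G$ equals $G_0=P+\partial\zeta\,P^\perp$, which is block diagonal and invertible. The chain rule gives

$$
J:=Jf\circ Y=\Gamma G^{-1},\qquad 
\nabla\varphi:=\varepsilon\,J(\varphi\circ Y^{-1})\circ Y=\kappa^{-1}\partial\varphi\,\Lambda G^{-1}. \tag{8}
$$

The matrix $J$ has rank exactly $d$. Its range is that of $\Gamma$ and depends only on $x$. Its kernel is the range of $GP^\perp$.

Let $\Pi_L$ and $\Pi_R$ be the orthogonal projections onto $(\operatorname{range}J)^\perp$ and $\ker J$. Let $\operatorname{pol}(J)$ be the matrix obtained from $J$ by replacing its non-zero singular values with ones. Put

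$$Z=Z(J,W)=\operatorname{pol}(J)+\Pi_LW\Pi_R .$$

This is a smooth function of $W$ and of the rank-$d$ matrix $J$. Since $\|W\|<1$, the field $Z\circ Y^{-1}$ satisfies the first two conditions in (3). The third condition is $F(X)=0$, where $F(X)$ is the functional

$$
F(X)\varphi=\int_N\big[(w-\kappa\Theta)\cdot\varphi+\langle Z,\nabla\varphi\rangle\big]\varrho . \tag{9}
$$

**Measuring the residual.** Integration by parts puts such a functional in the form $F\varphi=\int_NR\cdot\varphi+\int_{\mathrm{bd}\,N}B\cdot\varphi$. Let $\bar F(x)$ be the integral of $R$ over the fiber at $x$ plus the integral of $B$ over its boundary. We use the norms

$$|F|_a=|\kappa R|_a+|\kappa B|_a+|\bar F|_a .$$

For (9), testing against general functions and then against functions of $x$ gives

$$
\begin{aligned}
\kappa R&=\kappa(w-\kappa\Theta)\varrho-\operatorname{div}(\varrho ZG^{-\top}\Lambda),\qquad \kappa B=\varrho ZG^{-\top}z,\\
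\bar F&=\int_{\text{fiber}}\big[(w-\kappa\Theta)\varrho-\varepsilon\operatorname{div}(\varrho ZG^{-\top}P)\big].
\end{aligned}\tag{10}
$$

Up to the fiber integral, these are smooth functions of $(\varepsilon,\kappa,x,z)$ and the 2-jet of $X$, including at $\varepsilon=0$ and at $\kappa=0$. Hence, for $a\le K$,

$$
\begin{gathered}
|F(X)|_a\lesssim1+|X|_{a+2},\qquad|F'(X)H|_0\lesssim|H|_2,\\
|F(X+H)-F(X)-F'(X)H|_0\lesssim|H|_2^2 .
\end{gathered}\tag{11}
$$

**The initial residual.** Evaluate (10) at $\varepsilon=0$ and $X=X_0$, for the unperturbed noise model. Centering gives $\bar F=0$. Since $G_0$ is block diagonal, $\operatorname{pol}(J)G_0^{-\top}P^\perp=0$, and so

$$\kappa F(X_0)\varphi=\kappa^2\int_N\big[-(J\tau[x]\zeta)\cdot\varphi+\langle T,\partial\varphi\,P^\perp G_0^{-1}\rangle\big]\rho .$$

In the setting of Theorem 3.1(a), this vanishes by (7). In the setting of Theorem 3.2, it is $O(\kappa^2)$. Therefore

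$$
|F(X_0)|_0\lesssim\varepsilon\quad\text{(Theorem 3.1(a))},\qquad|F(X_0)|_0\lesssim\varepsilon+\kappa^2\quad\text{(Theorem 3.2)}. \tag{12}
$$

#### A.3.2 The linearization

Fix a smooth $X$, write $F=F(X)$, and let dots denote derivatives in a direction $\dot X=(\dot V,\dot w,\dot W)$. The vector field

$$b=(\partial Y)^{-1}\dot Y=\Lambda G^{-1}\dot\Xi$$

is tangent to $\mathrm{bd}\,N$, because $Y(\mathrm{bd}\,N)=\mathrm{bd}\,\Omega$ for every $X$. At a fixed point of $\Omega$, the variations of $f/\varepsilon$, $Jf$ and $W\circ Y^{-1}$ are, respectively,

$$u=\dot w-\kappa J\dot\Xi,\qquad\nabla u,\qquad\dot W-\partial W\,b .$$

Write (9) as an expectation over $\Omega$ and differentiate it with $\varphi\circ Y^{-1}$ held fixed. The data distribution does not vary, and the variation of $\varphi$ is $\partial\varphi\,b$. This gives

$$
(F'(X)\dot X)\varphi+F(\partial\varphi\,b)=\int_N\Big[u\cdot\varphi+\big\langle\partial_JZ[\nabla u]+\Pi_L(\dot W-\partial W\,b)\Pi_R,\ \nabla\varphi\big\rangle\Big]\varrho . \tag{13}
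$$

**Admissible variations.** The pointwise map $\dot V\mapsto\alpha:=-PG^{-1}\dot\Xi$ is close to $-I$ on $T_xM$, so it is invertible. With $\beta=\dot w$, the possible variations $u$ therefore form the space

$$\mathcal U=\{\beta+\kappa\Gamma\alpha:\ \beta:M\to\mathbb R^m,\ \alpha(x,z)\in T_xM\}.$$

Every $u\in\mathcal U$ has a unique representation $U=(\alpha,\beta)$ in which $\alpha$ has mean zero on each fiber. By (8),

$$
\nabla u=\big(\varepsilon\,\partial\beta+\partial(\Gamma\alpha)\Lambda\big)G^{-1},\qquad\nabla u\,GP^\perp=\Gamma\,\partial\alpha\,P^\perp . \tag{14}
$$

It follows that $\Pi_L\nabla u\,\Pi_R=0$ and that $|\nabla u\,\Pi_R|$ is comparable to $|\partial\alpha\,P^\perp|$.

**A sum of squares.** Use singular bases in which $J=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}$ with $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. Let

$$A=\begin{pmatrix}E&A_{12}\\A_{21}&0\end{pmatrix}$$

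be tangent to the rank-$d$ matrices. Differentiating the singular value decomposition shows that $\partial_JZ[A]$ has the following blocks:

- upper left, with entries $(E_{ij}-E_{ji})/(s_i+s_j)$;
- upper right, equal to $\Sigma^{-1}(A_{12}-A_{21}^\top W_{22})$;
- lower left, equal to $(A_{21}-W_{22}A_{12}^\top)\Sigma^{-1}$.

Put $p=A_{21}\Sigma^{-1/2}$ and $q=A_{12}^\top\Sigma^{-1/2}$. For a second tangent matrix $A'$, we obtain

$$
\langle\partial_JZ[A],A'\rangle=\sum_{i<j}\frac{(E_{ij}-E_{ji})(E'_{ij}-E'_{ji})}{s_i+s_j}+\langle p,p'\rangle+\langle q,q'\rangle-\langle p,W_{22}q'\rangle-\langle p',W_{22}q\rangle .
$$

This form is symmetric, and for $A'=A$ it is at least $(1-\|W\|)(|p|^2+|q|^2)$. Extend it to all matrices by ignoring the lower right block. It is then positive semidefinite of constant rank, so it has a square root $L$ that depends smoothly on $(J,W)$.

Define $\mathcal LU=\sqrt\varrho\,(u,L\nabla u)$. For test functions $u'\in\mathcal U$, represented by pairs $U'$, the right side of (13) equals $\int\mathcal LU\cdot\mathcal LU'$. We will therefore solve

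$$
\int_N\mathcal LU\cdot\mathcal LU'=-Fu'\qquad\text{for all smooth }U'=(\alpha',\beta'). \tag{15}
$$

Both sides depend on $U'$ only through $u'$, so test pairs need not have mean zero. The right side is given by

$$
Fu'=\int_M\bar F\cdot\beta'+\int_N\Gamma^\top\kappa R\cdot\alpha'+\int_{\mathrm{bd}\,N}\Gamma^\top\kappa B\cdot\alpha'. \tag{16}
$$

#### A.3.3 The linear estimate

**Lemma A.2.** *Let $\theta\ge1$ and $\delta>0$. Suppose $X$ is smooth, with $|X|_{3+a}\lesssim\theta^a$ and $|F|_a\lesssim\delta\theta^a$ for $0\le a\le K$. If $\varepsilon+|X-X_0|_3$ is below a constant independent of $\theta$, $\delta$ and $\kappa$, then (15) has a solution with*

$$\|U\|_{H^j(N)}\lesssim\delta\theta^j\qquad(0\le j\le K).$$

*Proof.* In this proof, unlabeled norms are $L^2$ norms.

**Structure of $\mathcal L$.** In a chart, absorb the volume density into the coefficients and the data. By (14) and $\sigma=\varepsilon\kappa$,

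$$\mathcal LU=A_0U+A_z\partial_z\alpha+\varepsilon A_x\partial_xU .$$

The coefficients are smooth functions of the parameters and the 2-jet of $X$. They are therefore bounded, and they satisfy

$$|A_0|_a+|A_z|_a+|A_x|_a\lesssim\theta^{a-1}\qquad(1\le a\le K+1). \tag{17}$$

Pointwise, $|\mathcal LU|\gtrsim|\beta+\kappa\Gamma\alpha|+|\partial_z\alpha|$. If $\alpha$ has mean zero on fibers, the Poincaré inequality gives, on each fiber,

$$\|U\|_{H^1(\mathbb B)}\lesssim\|\mathcal LU\|_{L^2(\mathbb B)}. \tag{18}$$

**Regularization.** Append the component $\mu\nabla u$ to $\mathcal LU$, with $\mu>0$ small. The properties above hold uniformly in $\mu$. The form is now coercive on mean-zero pairs in $H^1$, so the Lax–Milgram theorem gives a solution $U$.

This solution is smooth. Translations and cutoffs in $x$ preserve the space of mean-zero pairs, so difference quotients show that all $x$-derivatives of $U$ lie in $H^1$. In particular, $\beta$ is smooth. Then $\alpha$ solves a Neumann problem for a system with smooth positive definite leading coefficients and smooth data, so it is smooth as well.

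It suffices to prove the estimate uniformly in $\mu$ and take a weak limit as $\mu\to0$.

**The induction.** Choose finitely many charts and cutoffs $\chi(x)$ with $\sum\chi^2=1$. Let $g=\mathcal LU$, let $\partial^I$ denote derivatives in $x$, and put

$$
e_j=\sum_\chi\sum_{|I|\le j}\big(\|\chi\partial^Ig\|+\|\chi\partial^IU\|+\|\chi\partial_z\partial^IU\|\big),\qquad h_j=\|U\|_{H^j}.
$$

We prove $e_j+h_j\lesssim\delta\theta^j$ by induction on $j$. Testing with $U$ and using (16), (18) and the trace theorem on fibers gives $\|g\|^2\lesssim\delta\|g\|$. This proves the case $j=0$. Now let $j\ge1$, assume the claim for smaller indices, and put

$$\mathsf r=\delta\theta^j+\varepsilon(e_j+h_j).$$

**Derivatives along $M$.** Let $|I|=j$. Testing (15) with $(-1)^j\partial^IU'$, for $U'$ supported in the chart, and integrating by parts in $x$ gives

$$
\begin{aligned}
\int\partial^Ig\cdot\mathcal LU'={}&-F_IU'-\int[\partial^I,A_0^\top]g\cdot U'-\int[\partial^I,A_z^\top]g\cdot\partial_z\alpha'\\
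&+\varepsilon\int\partial_x\big([\partial^I,A_x^\top]g\big)\cdot U' .
\end{aligned}\tag{19}
$$

Here $F_I$ is the functional (16) with its data differentiated by $\partial^I$. These data have size $O(\delta\theta^j)$.

The first two commutators are sums of terms $(\partial_x^aA)\,\partial_x^{j-a}g$ with $a\ge1$, where $A$ denotes any coefficient. After multiplication by $\chi$, their norms are $O(\delta\theta^j)$ by (17) and the induction hypothesis. The last commutator contributes terms $\varepsilon(\partial_x^aA)\,\partial_x^{j+1-a}g$ with $1\le a\le j+1$. After multiplication by $\chi$, those with $a=1$ have norm $O(\varepsilon e_j)$, and the others have norm $O(\delta\theta^j)$. The same count, applied to $[\partial^I,\mathcal L]U$, gives

$$\|\chi(\mathcal L\partial^IU-\partial^Ig)\|\lesssim\mathsf r. \tag{20}$$

Since $\partial^I\alpha$ has mean zero on fibers, (18) and (20) imply

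$$\|\chi\partial^IU\|+\|\chi\partial_z\partial^IU\|\lesssim\|\chi\partial^Ig\|+\mathsf r. \tag{21}$$

Take $U'=\chi^2\partial^IU$ in (19). We have

$$\mathcal LU'=\chi^2\mathcal L\partial^IU+2\varepsilon\chi A_x(\partial_x\chi)\partial^IU .$$

By (20), the left side of (19) is $\|\chi\partial^Ig\|^2+O(\mathsf r\|\chi\partial^Ig\|)$. By (21) and the trace theorem, the right side is $O(\mathsf r\|\chi\partial^Ig\|+\mathsf r^2)$. Hence $\|\chi\partial^Ig\|\lesssim\mathsf r$, and (21) yields

$$e_j\lesssim\delta\theta^j+\varepsilon(e_j+h_j). \tag{22}$$

**Derivatives along fibers.** Derivatives of order $j$ containing at most one $\partial_z$ are bounded by $e_j$. For the others, let $j\ge2$. Let $a_0$ be the value of $A_z^\top A_z$ at $\varepsilon=\mu=0$ and $X=X_0$, for the unperturbed noise model. It is uniformly smooth and positive definite, and

$$|A_z^\top A_z-a_0|_0\lesssim\iota:=\varepsilon+\mu+|X-X_0|_3 .$$

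Testing (15) with pairs $(\alpha',0)$ shows that, for each $x$, the function $\alpha(x,\cdot)$ solves the Neumann problem preceding (6). Its boundary data are $-\Gamma^\top\kappa B$, and

$$
\begin{aligned}
f_0&=-\Gamma^\top\kappa R-\big[A_0^\top g-\varepsilon\,\partial_x(A_x^\top g)\big]_\alpha,\\
f_1&=(a_0-A_z^\top A_z)\partial_z\alpha-A_z^\top(A_0U+\varepsilon A_x\partial_xU),
\end{aligned}
$$

where $[\cdot]_\alpha$ selects the components paired with $\alpha'$. In $\|f_0\|_{H^{j-2}}+\|f_1\|_{H^{j-1}}$, every term with $j$ derivatives on $U$ has a coefficient of size $O(\iota)$. All other terms are $O(\delta\theta^j)$ by (17) and the induction hypothesis.

For $|I|\le j-2$, apply (6) to $\partial^I\alpha$ with $b=j-|I|$, square, and integrate in $x$. Commutators with $a_0$ involve at most $j-1$ derivatives of $\alpha$. We obtain

$$h_j\lesssim e_j+\delta\theta^j+\iota h_j .$$

Together with (22), this gives $e_j+h_j\lesssim\delta\theta^j+\iota(e_j+h_j)$. For small $\iota$, the last term is absorbed, and the induction is complete. $\blacksquare$

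#### A.3.4 The iteration

**Lemma A.3.** *Under the hypotheses of Lemma A.2, there is $\dot X$ with*

$$|\dot X|_a\lesssim\delta\theta^{a+\ell}\quad(0\le a\le K-\ell),\qquad|F+F'(X)\dot X|_0\lesssim|F|_1|\dot X|_1 .$$

*Proof.* Let $U$ be the solution from Lemma A.2. Sobolev embedding gives $|U|_a\lesssim\delta\theta^{a+D}$ for $a\le K-D$. The pair $U$ determines $\dot V$ and $\dot w$, which satisfy the required bounds. It remains to choose $\dot W$.

Define $R'$ and $B'$ by

$$F\varphi+\int_N\big[u\cdot\varphi+\langle\partial_JZ[\nabla u],\nabla\varphi\rangle\big]\varrho=\int_NR'\cdot\varphi+\int_{\mathrm{bd}\,N}B'\cdot\varphi .$$

By (8) and (14), $|\kappa R'|_a+|\kappa B'|_a\lesssim\delta\theta^{a+D+2}$ for $a\le K-D-2$.

By (15), this functional vanishes on $\mathcal U$. That space contains every $\varphi$ with $\Pi_L\varphi=0$, so $\Pi_LR'=R'$ and $\Pi_LB'=B'$. It also contains every function of $x$, so $\int R'+\int B'=0$ on each fiber. We can therefore solve the Neumann problem

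$$\Delta_z\psi=\kappa R'\ \text{ in }\mathbb B,\qquad\partial_z\psi\,z=-\kappa B'\ \text{ on }\mathrm{bd}\,\mathbb B$$

on each fiber. Put $Q=\partial\psi\,P^\perp$. In a chart, the solution operator does not depend on $x$. The Schauder estimates thus give $|Q|_a\lesssim\delta\theta^{a+\ell}$ for $a\le K-\ell$. Set

$$\dot W=\partial W\,b+QG^\top/\varrho .$$

We have $\Pi_LQG^\top\Pi_R=QG^\top$, because $\Pi_L$ is constant on fibers and $\ker J$ is the range of $GP^\perp$. Moreover,

$$\int_N\langle QG^\top,\nabla\varphi\rangle=\kappa^{-1}\int_N\langle Q,\partial\varphi\,P^\perp\rangle=-\int_NR'\cdot\varphi-\int_{\mathrm{bd}\,N}B'\cdot\varphi .$$

Substituting into (13) gives

$$(F+F'(X)\dot X)\varphi=-F(\partial\varphi\,b).$$

Since $b$ is tangent to the boundary, we can integrate by parts on $N$ and on $\mathrm{bd}\,N$. The first two parts of the norm of this functional are then $O(|F|_1|\dot X|_1)$. If $\varphi$ depends only on $x$, then $\partial\varphi\,b=\kappa\varepsilon\,\partial\varphi\,G^{-1}\dot\Xi$. The factor $\kappa$ gives the same bound for the third part. $\blacksquare$

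**Lemma A.4.** *There is $\delta_*>0$ such that, if $\varepsilon\le\delta_0\le\delta_*$ and $|F(X_0)|_0\le\delta_0$, then $F(X)=0$ for some $X\in C^r$ with $|X-X_0|_r\lesssim\delta_0^{7/8}$.*

*Proof.* Put $\delta_{i+1}=\delta_i^{3/2}$. We construct smooth $X_i$ with

$$|F(X_i)|_0\le\delta_i,\qquad|X_i|_{K+r}\le\delta_i^{-1},\qquad|X_{i+1}-X_i|_r\lesssim\delta_i^{7/8}. \tag{23}$$

The first two bounds hold for $i=0$ if $\delta_*$ is small. The third keeps all iterates in the neighborhood required by Lemma A.2.

Given $X_i$, write $\delta=\delta_i$ and $\theta=\delta^{-2/K}$. Then $\delta\theta^K=\delta^{-1}$ and $\theta^{\ell+r}=\delta^{-1/8}$. By (11) and interpolation, $|X_i|_{r+a}\lesssim\theta^a$ and $|F(X_i)|_a\lesssim\delta\theta^a$ for $a\le K$. Lemma A.3 gives $\dot X$ with

$$|\dot X|_r\lesssim\delta^{7/8},\qquad|\dot X|_{K-\ell}\lesssim\delta^{-1},\qquad|F(X_i)+F'(X_i)\dot X|_0\lesssim\delta\theta\,\delta^{7/8}\le\delta^{7/4}.$$

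Let $\lambda=\theta^2$ and $X_{i+1}=X_i+\mathcal S_\lambda\dot X$. Since $\lambda^{\ell+r}=\delta^{-1/4}$ and $K-\ell-2\ge15(\ell+r)$, the smoothing estimates give

$$|\mathcal S_\lambda\dot X|_r\lesssim\delta^{7/8},\qquad|\mathcal S_\lambda\dot X|_{K+r}\lesssim\delta^{-5/4},\qquad|\dot X-\mathcal S_\lambda\dot X|_2\lesssim\delta^{11/4}.$$

Hence $|X_{i+1}|_{K+r}\lesssim\delta^{-5/4}$, and $|F(X_{i+1})|_0\lesssim\delta^{7/4}$ by (11). The constants do not depend on $i$, so (23) propagates if $\delta_*$ is small. The iterates converge in $C^r$ to a zero of $F$. $\blacksquare$

#### A.3.5 Conclusion of the proof

By (12), Lemma A.4 applies with $\delta_0=O(\varepsilon)$ for Theorem 3.1(a), once $\eta_0$ is small. It applies with $\delta_0=O(\varepsilon+\kappa^2)$ for Theorem 3.2, once $c$ is also large. The resulting field $Z\circ Y^{-1}$ is a certificate for $f$. Thus $f_\eta=\gamma\circ h$, where $h(Y(x,z))=x$.

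The fibers of $h$ are discs, and $Jf_\eta$ has rank $d$ by (8). The bounds on $h$ and $\gamma$ in Theorem 3.2 follow from $|V|_0\le1$ and $|w|_r\le1$.

The matrix $Z$ has $d$ singular values equal to one. Its other singular values are at most $\sup\|W\|$, which is below one by a fixed margin. Von Neumann's trace inequality gives

$$\|A\|_*-\langle Z,A\rangle\ge(1-\sup\|W\|)\sum_{j>d}s_j(A)$$

for every matrix $A$. With (4), this proves (5).

Finally, let $\tau(y)=y$. Then $\|J-P\|\lesssim\varepsilon^{7/8}\le\eta^{2/5}$, and the base point of $Y(x,z)$ is within $\sigma$ of $x$. This proves the Jacobian bound.

The map $\gamma=x+\varepsilon w$ is $O(\varepsilon)$-close to the inclusion in $C^r$. Its image is therefore a $C^r$ normal graph $M_v$ with $\|v\|_{C^1}\lesssim\varepsilon$. By (10), the equation $\bar F=0$ gives

$$\int_{\text{fiber}}(w-\kappa\Xi)\varrho=O(\varepsilon).$$

Here $P^\perp\Xi=\zeta+O(\varepsilon)$ and $\varrho=\rho+O(\varepsilon)$, and the noise is centered up to $O(\varepsilon)$. Hence $P^\perp w=O(\varepsilon)$, and

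$$\operatorname{dist}(\gamma(x),M)\lesssim\varepsilon|P^\perp w|+\varepsilon^2|Pw|^2\lesssim\eta .$$

This bounds $\sup|v|$ and completes the proof. $\blacksquare$

### A.4 Proof of Theorem 3.1(b)

Choose $x_0$ and a map for which the ratio in (2) exceeds $c$. Extend the map to nearby fibers, subtract its conditional mean, and multiply by a non-negative cutoff supported near $x_0$. This gives a smooth normal-valued function $\psi$ on $N$ and a constant $a_1>0$ with

$$\mathbb E[\psi\mid x]=0,\qquad\mathbb E[\xi\cdot\psi]\ge c\,\mathbb E\|J_\xi\psi\|_*+2a_1 .$$

Here $J_\xi\psi=\partial\psi\,P^\perp G_0^{-1}$ is the Jacobian with respect to the noise. Regarded as a function on $\Omega$, the map $\psi$ satisfies $\sigma J\psi=J_\xi\psi+O(\sigma)$.

Add $t\psi$ to a minimizing sequence and apply the triangle inequality to the penalty. Passing to the limit along the sequence and then letting $t\downarrow0$ gives

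$$\mathbb E[(y-f_\eta)\cdot\psi]\le\eta\,\mathbb E\|J\psi\|_* .$$

Since $\mathbb E[y\cdot\psi]=\sigma\mathbb E[\xi\cdot\psi]$ and $\eta\le c\sigma^2$, it follows for small $\sigma$ that

$$\mathbb E[f_\eta\cdot\psi]\ge a_1\sigma. \tag{24}$$

Comparison with the nearest-point projection onto $M$ also gives $\mathbb E|f_\eta-y|^2\lesssim\sigma^2$.

Suppose that $\|v\|_{C^1}\le a$ and that $\Delta=\operatorname{dist}(f_\eta(y),M_v)$ satisfies $\mathbb E\Delta^2<a^2\sigma^2$. Choose a nearest point $x'+v(x')\in M_v$ measurably. Projection onto $M$ is Lipschitz on a fixed tube, so for small $a$,

$$|x'-x|\lesssim\Delta+|f_\eta-y|,\qquad\text{and hence}\qquad\mathbb E|x'-x|^2\lesssim\sigma^2 .$$

The function $\psi$ is normal and conditionally centered, and $|P_x^\perp(x'-x)|\lesssim|x'-x|^2$. Therefore

$$\mathbb E[f_\eta\cdot\psi]=\mathbb E[(f_\eta-x-v(x))\cdot\psi]\lesssim\mathbb E\big[\Delta+|x'-x|^2+a|x'-x|\big]\lesssim a\sigma+\sigma^2 .$$

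For small $a$ and $\sigma$, this contradicts (24). $\blacksquare$

### A.5 Proof of Theorem 5.1

Let $p$ be the density of $y$. Differentiating the Gaussian convolution gives Tweedie's formulas (Efron, 2011):

$$y+\sigma^2\nabla\log p=\mathbb E[x\mid y],\qquad I+\sigma^2\nabla^2\log p=\operatorname{Cov}(x\mid y)/\sigma^2 .$$

Here $\nabla$ is the ordinary gradient. The claimed minimizer is thus $f_*=y+\eta\nabla\log p$. Since $\eta\le\sigma^2$, its Jacobian is symmetric and positive semidefinite, so $\|Jf_*\|_*=\operatorname{tr}Jf_*$. Its objective is finite, because $\mathbb E|\nabla\log p|^2\le D/\sigma^2$ and $\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid y)\le D\sigma^2$.

Let $f$ have finite objective. Then $f-y\in L^2(p)$ and $Jf\in L^1(p)$. Integration by parts against cutoffs tending to one gives

$$\mathbb E\operatorname{tr}Jf=D-\mathbb E[(f-y)\cdot\nabla\log p].$$

Completing the square, we find

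$$\mathcal E_\eta(f)-\mathcal E_\eta(f_*)=\tfrac12\mathbb E|f-f_*|^2+\eta\,\mathbb E\big[\|Jf\|_*-\operatorname{tr}Jf\big]\ge\tfrac12\mathbb E|f-f_*|^2 .$$

This proves optimality and uniqueness. For $\eta=\sigma^2$, the function $f_*$ is the conditional mean, so $\mathbb E|f-f_*|^2=\mathbb E|f-x|^2-\mathbb E|f_*-x|^2$. $\blacksquare$

### A.6 Proof of Corollary 5.2

We show that the training distribution is a small perturbation of a centered noise model with $c_*<1$.

**The true density.** Let $p$ be the density of $y$ and fix $R_1>0$. For normal vectors $|\nu|\le R_1$, we claim that

$$\sigma^kp(x+\sigma\nu)=(2\pi)^{-k/2}q(x)e^{-|\nu|^2/2}+O(\sigma) \tag{25}$$

in every fixed $C^j$ norm in $(x,\nu)$.

In the convolution defining $p$, insert a smooth cutoff near $x$. The remainder and all its derivatives are exponentially small. Near $x$, write points of $M$ as $x+\sigma u+\sigma^2Q(x,\sigma u)[u,u]$, with $u\in T_xM$ and $Q$ smooth and normal-valued. The Gaussian exponent becomes

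$$-\tfrac12|u|^2-\tfrac12\big|\nu-\sigma Q[u,u]\big|^2 .$$

All derivatives of the rescaled integrand in $(\sigma,x,\nu)$ are bounded by a polynomial in $u$ times $e^{-|u|^2/2}$. Expanding at $\sigma=0$ proves (25).

If $\operatorname{dist}(y,M)\ge R_1\sigma$, then $\sigma^kp(y)\lesssim e^{-R_1^2/4}$ with a constant independent of $R_1$. This follows from $\int_Me^{-|y-x|^2/4\sigma^2}dx\lesssim\sigma^d$.

**The estimated density.** Let $s=K_0+D+1$, take $a=1/(D+2s+4)$, and let $b=n^{-a}$ be the bandwidth. The variance of $\hat p$ in $H^s(\mathbb R^D)$ is $O(b^{-D-2s}/n)=O(b^4)$. Its squared bias is $O(b^4\|p\|_{H^{s+2}}^2)=O(b^4\sigma^{-D-2s-4})$. If $n\ge\sigma^{-C}$ with $C$ large, Sobolev embedding and Markov's inequality give $|\hat p-p|_{K_0+1}\le\sigma$ with probability at least $1-\sigma$. On this event, (25) holds for $\hat p$ in $C^{K_0+1}$.

**The trimmed distribution.** Define $R(x)>0$ by $q(x)e^{-R(x)^2/2}=t\max q$, and choose $R_1$ large. For small $\sigma$, the set $\{\hat p\ge t\max\hat p\}$ lies in the tube of radius $R_1\sigma$. By (25) and the implicit function theorem, it has the form

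$$\{x+\sigma\nu:\ |\nu|\le\hat R(x,\nu/|\nu|)\},\qquad|\hat R-R|_{K_0+1}\lesssim\sigma .$$

Parametrize this set by

$$\zeta'(x,z)=\big(R(x)+\chi(|z|)\,(\hat R(x,z/|z|)-R(x))\big)z,$$

where $\chi$ is smooth, vanishes near zero, and equals one at one. The training distribution is then a noise model $(\zeta',\rho')$ within $O(\sigma)$, in $C^{K_0}$, of the centered model

$$\zeta(x,z)=R(x)z,\qquad\rho(x,z)\propto q(x)R(x)^ke^{-R(x)^2|z|^2/2}.$$

In this model, $\xi$ is a standard Gaussian on the normal space, conditioned on $|\xi|\le R(x)$. Integration by parts shows that (7) holds with

$$T=\big(1-e^{(|\xi|^2-R(x)^2)/2}\big)P^\perp .$$

Since $e^{-R(x)^2/2}\ge t$, we have $c_*\le\sup\|T\|\le1-t<1$. Finally, $\sigma\le\sqrt\eta$, so the robust form of Theorem 3.1(a) applies with $c=1$. $\blacksquare$
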